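\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\evgd}{\varepsilon_{\rm vgd}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Iteration Complexity of First-Order Methods\\ for Agnostic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many policy evaluations are needed to find a near-best policy in a convex class that satisfies variational gradient dominance (VGD) with coefficient $\nu$. Sherman, Koren and Mansour (2025) proved a $K^{-2/3}$ rate after $K$ iterations for several methods, and a $\nu^2H^3/K$ rate for Conservative Policy Iteration (CPI), where $H$ is the horizon. We determine how far these rates can be improved.
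\emph{(i)} Every first-order method has worst-case error $\Omega(\nu^{7/3}/K^{4/3})$, already with two actions and $H=2$.
\emph{(ii)} An accelerated form of CPI attains this rate, up to factors polynomial in $H$ and polylogarithmic in $K$ and the number of actions.
\emph{(iii)} Among guarantees that do not depend on the number of actions at all, $\nu^2H^3/K$ is optimal in all three parameters.
Both lower bounds hold for randomized methods with unlimited computation, which may evaluate policies outside the class to any prescribed positive accuracy.
\end{abstract}

\section{Introduction}
Most policy optimization algorithms alternate between two operations. A critic evaluates the current policy, and an actor is then fitted within a class $\Pi$ to improve on it. In \emph{agnostic} reinforcement learning (RL), the class need not contain an optimal policy, and the target is the best policy it does contain.

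Sherman, Koren and Mansour \cite{skm} treat this task as constrained smooth optimization in policy space. For convex classes that satisfy variational gradient dominance (VGD), they obtain rates independent of the number of states. Steepest Descent Policy Optimization (SDPO), Policy Mirror Descent (PMD) and doubly approximate CPI converge at rate $K^{-2/3}$, with factors polynomial in the number of actions $A$. CPI itself converges at rate $\nu^2H^3/K$. The authors also point to rates logarithmic in $A$ as a goal for large action spaces.

General optimization theory does not say whether these rates are the best possible. Smooth gradient-dominated functions can force a $1/K$ rate \cite{mkt}, but the hard functions need not be value functions. A value function has bounded derivatives of every order. Moreover, a critic reports more than a gradient, and it can be queried outside $\Pi$. A lower bound for RL must therefore be built from actual MDPs.

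\subsection{Our contributions}
We prove two lower bounds and show that each is attained (Table~\ref{tab}).

\paragraph{A lower bound with two actions.}
We construct MDPs with $A=H=2$ on which every first-order method has error $\Omega(\nu^{7/3}/K^{4/3})$. The policy class is a known polytope. On it, the value is a cubic polynomial that satisfies VGD everywhere with no error floor. In particular, VGD does not support the linear rates known under completeness and coverage.

\paragraph{Optimality of CPI for unrestricted action sets.}
A second construction, based on a second-price auction, gives a lower bound of $\Omega(\nu^2H^3/K)$ when $A$ is arbitrarily large. The CPI rate of \cite{skm} does not involve $A$, so among rates of that form it can be improved only by a constant factor.

\paragraph{A matching algorithm.}
Adding momentum to CPI attains $\nu^{7/3}/K^{4/3}$, which settles the rate for fixed $A$ and $H$ up to constants. With a regularizer that follows the actor to the states it would reach, the dependence on $A$ becomes polylogarithmic. A simpler version uses only the information that CPI uses, and already attains $K^{-6/5}\log A$.

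\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Rate} & \textbf{Actions} & \textbf{Source}\\
\midrule
SDPO, PMD, DA-CPI & $\mathrm{poly}(H)\,\nu^2/K^{2/3}$ & factor $\mathrm{poly}(A)$ & \cite{skm,skmpmd}\\
CPI & $H^3\nu^2/K$ & no dependence & \cite{skm}\\
\midrule
Accelerated CPI & $H^4\nu^{7/3}/K^{4/3}$ & factor $\sqrt A\log A$ & Theorem~\ref{thm:up}(b)\\
Accelerated CPI & $H^4\nu^{7/3}\log^2K/K^{4/3}$ & factor $\log^3A$ & Theorem~\ref{thm:up}(c)\\
Any first-order method & $\Omega(\nu^{7/3}/K^{4/3})$ & $A=2$ & Theorem~\ref{thm:two}\\
Any first-order method & $\Omega(H^3\nu^2/K)$ & $A$ unrestricted & Theorem~\ref{thm:many}\\
\bottomrule
\end{tabular}
\caption{Suboptimality after $K$ critic queries, omitting critic error and the VGD error floor.}
\label{tab}
\end{table}

Our results concern iteration bounds that are independent of the number of states, for methods whose output lies in $\Pi$. We make no claim about sample complexity or actor memory, and we do not optimize the power of $H$ in the accelerated rate.

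\subsection{Related work}
The closest works are \cite{skm} and its predecessor on PMD \cite{skmpmd}. To our knowledge, the $1/K$ rate for CPI \cite{kl} proved in \cite{skm} was the fastest known for first-order methods under VGD, and no iteration lower bound was known for general first-order methods in this setting.

\paragraph{Rates and lower bounds in policy optimization.}
PMD with growing steps converges linearly in the tabular case with coverage \cite{xiao}. Variance reduction improves the sample complexity of CPI \cite{abs}. Recent lower bounds address sample complexity \cite{cpr,pac} or the iterations of one specific algorithm \cite{bk}. Ours apply to all first-order methods and persist at arbitrarily small evaluation error.

\paragraph{Lower bounds in optimization.}
We use the zero-chain method of Carmon et al.~\cite{cdhs}, which was adapted to gradient dominance in \cite{yfl,mkt}. Our first chain separates its non-convex links by long convex paths. Zhou \cite{zhou} used this idea to show that finding an unconstrained $\epsilon$-stationary point takes $\Omega(\epsilon^{-7/4})$ gradients under a Lipschitz Hessian; see \cite{zhang} for randomized methods. With Lipschitz third derivatives, the unconstrained exponent drops to $5/3$, which would suggest a $K^{-3/2}$ rate for value functions. Theorem~\ref{thm:two} shows that this gain is unavailable over a policy class.

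The embedding into an MDP uses the linearity test of Blum, Luby and Rubinfeld and its Fourier analysis \cite{od}. The auction's tie penalty follows the sparsity lower bound for Frank--Wolfe \cite{jaggi}. Hiding its state behind random labels is standard in rich-observation lower bounds \cite{jia}.

\paragraph{Acceleration without convexity.}
Our epochs follow restarted acceleration \cite{ll} and the online-to-non-convex conversion of \cite{cmo}. Our regularizer for large action sets is modeled on J.~Sherman's regularizer for box--simplex games \cite{area}.

\section{Preliminaries}
\paragraph{Discounted MDPs.}
An MDP has a finite state set $\cS$, an action set $\cA$ of size $A\ge2$, a transition kernel, a cost $r\colon\cS\times\cA\to[0,1]$, an initial law $\rho_0$ and a discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. For a policy $\pi\in\Delta(\cA)^\cS$, we write $V(\pi)$ for its expected discounted cost, $\mu^\pi\in\Delta(\cS)$ for its discounted occupancy, and $Q^{\pi,c}$ for its action-value function under a cost $c$. With $Q^\pi=Q^{\pi,r}$, the policy gradient theorem reads
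\[
\ip{\nabla V(\pi),\pi'-\pi}=H\,\E_{s\sim\mu^\pi}\ip{Q^\pi_s,\pi'_s-\pi_s}.
\]
We also need the occupancy that follows a single action of a \emph{probe} policy $\sigma$:
\[
\Lambda^\pi(s'\mid s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_{t+1}=s'\mid s_0=s,a_0=a,\pi),
\qquad
\mu^{\pi,\sigma}=\E_{s\sim\mu^\pi,\,a\sim\sigma_s}\Lambda^\pi(\cdot\mid s,a).
\]
The uniform policy is denoted by $u$.

\paragraph{Learning objective.}
Given a compact convex class $\Pi$, we seek $\hat\pi\in\Pi$ whose value is close to $V^\star(\Pi)=\min_\Pi V$.

\begin{definition}[Variational gradient dominance]
A function $f$ is $(\nu,\evgd)$-VGD on $\cX$ if every $x\in\cX$ satisfies
\[
f(x)-\min_\cX f\le\nu\max_{z\in\cX}\ip{\nabla f(x),x-z}+\evgd .
\]
We call the maximum the \emph{gap} at $x$. We say that $\Pi$ is $(\nu,\evgd)$-VGD if $V$ is $(\nu,\evgd)$-VGD on $\Pi$.
\end{definition}

\subsection{Problem setup}
\begin{definition}[Critic]
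A query consists of two arbitrary policies $\pi,\sigma$ and a cost $c$, which is either $r$ or a $[0,1]$-valued table supplied by the learner. An \emph{$\varepsilon$-critic} returns $\hat\mu,\hat\mu^+\in\Delta(\cS)$ and $\hat Q\in[0,H]^{\cS\times\cA}$ such that
\[
\|\hat\mu-\mu^\pi\|_1\le\varepsilon,\qquad
\|\hat\mu^+-\mu^{\pi,\sigma}\|_1\le\varepsilon,\qquad
\E_{s\sim\mu^\pi}\|\hat Q_s-Q^{\pi,c}_s\|_\infty\le\varepsilon .
\]
A \emph{first-order method} knows $\cS,\cA,\gamma,\Pi,\nu$ and $\varepsilon$. It makes at most $K$ adaptive queries and outputs a policy in $\Pi$. It may use randomness and unlimited computation.
\end{definition}

The idealized algorithms of \cite{skm} use only $\mu^\pi$ and $Q^\pi$, once per iteration. Some of them mix $\Pi$ with $u$ for exploration. Our hard classes are convex and contain $u$, so the lower bounds cover these algorithms too. Probes and supplied costs only strengthen the lower bounds. The uniform probe corresponds to the rollout that \cite{skm} use to estimate $Q^\pi$, and supplied costs allow entropy critics.

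\section{Lower bounds for policy learning}\label{sec:lower}
Both constructions hide a chain in the transition kernel, so that each query uncovers one link. The main work is to make VGD hold at every policy in the class, including those far from the chain. The proofs are in Appendix~\ref{app:lower}.

\subsection{Two actions}
The first chain is a long path with a convex quadratic energy. Every $L$-th coordinate is constrained to be non-negative and carries the potential $w^3/3-\delta w^2/2$, where $\delta\asymp L^{-2}$. Moving such a coordinate from $0$ to $\delta$ gains order $\delta^3$. Until all of them have moved, some feasible direction has slope of order $-\delta^2$. VGD therefore permits about $\nu/\delta$ such coordinates. This gives $K\asymp\nu L^3$ links and a total gain of order $\nu L^{-4}$.

To realize the chain with two actions, we identify policies with functions on a Boolean cube and store the chain in Fourier coefficients at hidden positions.

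\begin{theorem}\label{thm:two}
There are universal constants $c_0,C_0>0$ such that the following holds. For every $\nu\ge2$, $K\ge C_0\nu^3$, $\varepsilon>0$ and first-order method, there are an MDP with $A=H=2$, a convex $(\nu,0)$-VGD class $\Pi$ and an $\varepsilon$-critic for which, with probability at least $0.9$,
\[
V(\hat\pi)-V^\star(\Pi)\ge c_0\,\frac{\nu^{7/3}}{K^{4/3}} .
\]
The critic even satisfies $|\hat Q_{s,a}-Q^{\pi,c}_{s,a}|\le\varepsilon$ for all $s,a$.
\end{theorem}

\subsection{Unrestricted action sets}
In the second construction, each action is a bid of hidden value, and higher bids are much rarer. The agent submits about $H$ bids. It wants the second-highest bid to be large, and pays a penalty if the top two tie. The second-highest bid does not depend on how far a single outlier exceeds the others, so the critic cannot rank undiscovered bids. The penalty keeps the gap large at policies concentrated on one bid.

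\begin{theorem}\label{thm:many}
There is a universal constant $c_0>0$ such that the following holds. For every $\nu\ge6$, $H\ge2$, $K\ge1$, $\varepsilon>0$ and first-order method, there are an MDP with horizon $H$, a convex $(\nu,0)$-VGD class $\Pi$ and an $\varepsilon$-critic for which, with probability at least $0.9$,
\[
V(\hat\pi)-V^\star(\Pi)\ge c_0\min\Big\{H,\ \frac{\nu^2H^3}{K}\Big\}.
\]
\end{theorem}

\section{Accelerated Conservative Policy Iteration}\label{sec:alg}
Algorithm~\ref{alg} replaces each CPI step by an epoch of $n$ smaller steps. The policies $z_t$ that it mixes in respond to the sum of all gradients seen in the epoch, which acts as momentum. The critic is queried half a step ahead.

\begin{algorithm}[ht]
\caption{Accelerated CPI}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} initial policy $x\in\Pi$, number of epochs $J$, epoch length $n$.
\FOR{$j=1,\dots,J$}
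\STATE Set $\tau=3\nu/(j+3\nu)$, $\eta=\tau/n$ and $x_0=x$. Let $R$ be the regularizer anchored at $x$.
\STATE Set $\phi_0=\frac\eta2R$ and $z_0\approx\argmin_\Pi\phi_0$.
\FOR{$t=0,\dots,n-1$}
\STATE Query the critic at $y_t=x_t+\frac\eta2(z_t-x)$ with cost $r$. Set $(g_t)_{s,a}=H\hat\mu(s)\hat Q_{s,a}$.
\STATE Set $\phi_{t+1}(z)=\phi_t(z)+\ip{g_t,z-x}$ and $z_{t+1}\approx\argmin_\Pi\phi_{t+1}$.
\STATE Set $x_{t+1}=x_t+\eta(z_{t+1}-x)$.
\ENDFOR
\STATE Update $x\gets x_n$.
\ENDFOR
\RETURN $\hat\pi=x$
\end{algorithmic}
\end{algorithm}

The regularizer must dominate the curvature of $V$. This curvature comes from changing an action and also changing the policy at the states to which that action leads. For $p\in\Delta(\cA)$, put $\tilde p=(p+u)/2$ and $h(p)=\KL(\tilde p\|u)$. Let $\ell=1+\log(2A)$. We consider three regularizers anchored at $x$:
\begin{align*}
R^{\rm a}(z)&=4H^3\sqrt n\;\E_{s\sim\mu^x}h(z_s),\\
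R^{\rm b}(z)&=8H^3\sqrt A\,\big(\E_{s\sim\mu^x}h(z_s)+\E_{s\sim\mu^{x,u}}h(z_s)\big),\\
R^{\rm c}(z)&=H^3\ell^{-2}\big(128\ell^4\,\E_{s\sim\mu^x}h(z_s)+\E_{s\sim\mu^{x,\tilde z}}h(z_s)\big).
\end{align*}
In $R^{\rm c}$ the second measure depends on $z$. We show that $R^{\rm c}$ is nevertheless convex, and that $O(\log K)$ queries suffice to minimize each $\phi_t$ accurately. In all three cases, the problems actually solved over $\Pi$ are convex and separable across states, like a PMD update.

\begin{theorem}\label{thm:up}
Let $\Pi$ be convex and $(\nu,\evgd)$-VGD with $\nu\ge1$, and let $K\ge2$. With suitable $J$ and $n$, Algorithm~\ref{alg} makes at most $K$ queries to an $\varepsilon$-critic, and $V(\hat\pi)-V^\star(\Pi)-\evgd$ is at most
\begin{enumerate}
\item[(a)] $O\big(H^4\ell\,(\nu^{11/5}K^{-6/5}+\nu\varepsilon)\big)$ with $R^{\rm a}$, using only $\mu^\pi$ and $Q^\pi$ for $\pi\in\Pi$;
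\item[(b)] $O\big(H^4\sqrt A\,\ell\,(\nu^{7/3}K^{-4/3}+\nu\varepsilon)\big)$ with $R^{\rm b}$, using also one uniform probe per epoch;
\item[(c)] $O\big(H^4\ell^3(\nu^{7/3}K^{-4/3}\log^2K+\nu\varepsilon)\big)$ with $R^{\rm c}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $\varepsilon\le K^{-2}$ and fixed $A,H$, part (b) matches Theorem~\ref{thm:two} up to a constant. Part (c) keeps the exponent at a polylogarithmic price in $A$, and Theorem~\ref{thm:many} shows that some price must be paid.

\appendix

\section{First-order optimization under VGD}
This appendix contains two arguments that do not involve MDPs.

\subsection{A cubic chain}
Fix integers $L\ge2$ and $B\ge1$. Put $\delta=8/L^2$, $T=(B+1)L-1$ and $\psi(w)=w^3/3-\delta w^2/2$, the Fisher--KPP potential. With the convention $x_0=\delta$ and $x_{T+1}=0$, define
\[
F(x)=\frac1{2L}\sum_{t=0}^T(x_t-x_{t+1})^2+\sum_{b=1}^B\psi(x_{bL})
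\qquad\text{on}\quad
\mathcal D=\{x\in\R^T: x_{bL}\ge0\text{ for all }b\in[B]\}.
\]
For $b\in[B]$, let $e^b$ be the tent $e^b_t=(1-|t-bL|/L)_+$.

\begin{lemma}\label{lem:chain}
We have $\min_{[0,\delta]^T}F\le-B\delta^3/6+\delta^3/16$. Every $x\in\mathcal D$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $F(x)-F(x')\le\ip{\nabla F(x),x-x'}$ for all $x'\in\mathcal D$.
\item[(ii)] The inequality in (i) holds with $B\delta^3/6$ added on the right. Moreover, there are $y\in[0,\delta]^T$ and $b\in[B]$ with $\ip{\nabla F(x),x-y-\frac12e^b}\ge3\delta^2/64$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take $x_t=\delta$ up to $t=BL$ and interpolate linearly to $x_{T+1}=0$.

Write $w_b=x_{bL}$ for $0\le b\le B+1$. The quadratic part of $F$ is convex, and for $w,v\ge0$,
\[
\psi(w)+\psi'(w)(v-w)-\psi(v)=(v-w)^2\Big(\frac\delta2-\frac{v+2w}3\Big).
\]
This is non-positive when $w\ge3\delta/4$. It is always at most $\max_{m\ge0}m^2(\delta/2-m/3)=\delta^3/6$, because $|v-w|\le v+2w$. Hence the first part of (ii) always holds, and (i) holds if $w_b\ge3\delta/4$ for all $b\in[B]$.

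Otherwise, let $b\in[B]$ be the first index with $w_b<3\delta/4$. Then $w_{b-1}\ge3\delta/4$ and $w_{b+1}\ge0$, so
\[
\ip{\nabla F(x),e^b}=\frac{2w_b-w_{b-1}-w_{b+1}}{L^2}+w_b(w_b-\delta)
\le\frac\delta8\Big(2w_b-\frac{3\delta}4\Big)-\frac{\delta w_b}4=-\frac{3\delta^2}{32}.
\]
Let $y_t$ be $x_t$ clipped to $[0,\delta]$, and put $d=x-y$. Each $d_t$ is the same non-decreasing function of $x_t$, and $d_0=d_{T+1}=0$. Therefore
\[
\ip{\nabla F(x),d}=\frac1L\sum_{t=0}^T(x_t-x_{t+1})(d_t-d_{t+1})+\sum_{i=1}^B\psi'(w_i)(w_i-\delta)_+\ge0 .
\]
The last two displays give (ii).
\end{proof}

\subsection{An accelerated Frank--Wolfe method}
We analyze Algorithm~\ref{alg} with a general $C^3$ objective $f$ and a compact convex set $\cX$ in place of $V$ and $\Pi$. Write $B_R(z',z)=R(z')-R(z)-\ip{\nabla R(z),z'-z}$. In an epoch anchored at $x$, write $q(v)=\nabla^2f(x)[v,v]$.

\begin{assumption}\label{as}
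The function $f$ is $(\nu,\evgd)$-VGD on $\cX$ with $\nu\ge1$, and the following hold.
\begin{itemize}
\item $\max_\cX f-\min_\cX f\le M$. The second and third derivatives of $f$ on $\cX$, applied to vectors in $\cX-\cX$, are at most $M$ in absolute value.
\item In each epoch, $0\le R\le\Theta$ and $|q(z'-z)|\le B_R(z',z)+\zeta$ for all $z,z'\in\cX$.
\item Each $z_t$ minimizes $\phi_t$ up to $\xi$, and $|\ip{g_t-\nabla f(y_t),v}|\le\xi$ for all $v\in\cX-\cX$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:fw}
Under Assumption~\ref{as}, with $\bar J=J+3\nu$, the output $\hat x$ satisfies
\[
f(\hat x)-\min_\cX f\le O\Big(\frac{M\nu^3}{\bar J^2}+\frac{\nu^2(\Theta+M+n\zeta)}{\bar Jn^2}+\nu\xi\Big)+\evgd .
\]
\end{theorem}

Put $E(x)=f(x)-\min_\cX f-\evgd$. We first analyze one epoch.

\begin{lemma}\label{lem:epoch}
$E(x_n)\le(1-\tau/\nu)E(x)+5\Delta$, where $\Delta=M\tau^3+\frac{\eta^2}2(\Theta+M)+\tau\eta\zeta+5\tau\xi$.
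\end{lemma}
\begin{proof}
All $x_t$ and $y_t$ lie in $x+\tau(\cX-x)\subseteq\cX$. Let $P$ be the second-order Taylor polynomial of $f$ at $x$. On $x+\tau(\cX-x)$ we have $|f-P|\le M\tau^3/6$, and $|\ip{\nabla f-\nabla P,v}|\le M\tau^2/2$ for $v\in\cX-\cX$.

Put $v_i=z_i-x$ and $q_i=q(z_{i+1}-z_i)$. Since $P$ is quadratic,
\begin{equation}\label{eq:quad}
P(x_{i+1})-P(x_i)=\eta\ip{\nabla P(x_i+\tfrac\eta2v_{i+1}),v_{i+1}}
=\eta\ip{\nabla P(y_i),v_{i+1}}+\tfrac{\eta^2}4\big(q(v_{i+1})-q(v_i)+q_i\big).
\end{equation}
Let $m$ be the midpoint of $z_i$ and $z_{i+1}$. Then
\[
\phi_i(z_i)+\phi_i(z_{i+1})-2\phi_i(m)=\tfrac\eta2\big(B_R(z_i,m)+B_R(z_{i+1},m)\big)\ge\tfrac\eta4q_i-\eta\zeta .
\]
Together with $\phi_i(m)\ge\phi_i(z_i)-\xi$, this gives
\[
\ip{g_i,v_{i+1}}+\tfrac\eta4q_i\le\phi_{i+1}(z_{i+1})-\phi_i(z_i)+\eta\zeta+2\xi .
\]
Sum over $i<t$. For any $z\in\cX$, we have $\phi_t(z_t)-\phi_0(z_0)\le\sum_{i<t}\ip{g_i,z-x}+\eta\Theta/2+\xi$. Replace $g_i$ by $\nabla P(y_i)$ on both sides, at a cost of $2\xi+M\tau^2$ per index, and substitute into the sum of \eqref{eq:quad}. We obtain
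\begin{equation}\label{eq:regret}
P(x_t)-P(x)\le\eta\sum_{i<t}\ip{\nabla P(y_i),z-x}+\Delta
\qquad\text{for all }t\le n,\ z\in\cX .
\end{equation}

Let $\bar x=\frac1n\sum_{i<n}\frac12(x_i+x_{i+1})$. Taking $z=x$ in \eqref{eq:regret} gives $\ip{\nabla f(x),x_t-x}\le\Delta+M\tau^2/2$ for every $t$. Hence $f(\bar x)-f(x)\le\Delta+M\tau^2$.

By VGD, some $z\in\cX$ has $\ip{\nabla f(\bar x),z-\bar x}\le-E(\bar x)/\nu$. Also, $\ip{\nabla f(\bar x),\bar x-x}\le f(\bar x)-f(x)+M\tau^2/2$. For this $z$,
\[
\ip{\nabla P(\bar x),z-x}\le-\frac{E(x)}\nu+\Big(1-\frac1\nu\Big)\big(f(\bar x)-f(x)\big)+M\tau^2
\le-\frac{E(x)}\nu+\Delta+2M\tau^2 .
\]
Finally, $\sum_{i<n}y_i=n\bar x+\frac\eta2(z_0-z_n)$ and $\nabla P$ is affine. So \eqref{eq:regret} with $t=n$ yields
\[
f(x_n)-f(x)\le\tau\ip{\nabla P(\bar x),z-x}+\frac{\eta^2M}2+\Delta+\frac{M\tau^3}6\le-\frac\tau\nu E(x)+5\Delta .\qedhere
\]
\end{proof}

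\begin{proof}[Proof of Theorem~\ref{thm:fw}]
Let $E_j$ be the value of $E$ after epoch $j$. Put $m=j+3\nu$ and $W_j=m(m-1)(m-2)\asymp m^3$. Since $\tau/\nu=3/m$, Lemma~\ref{lem:epoch} gives
\[
W_jE_j\le W_{j-1}E_{j-1}+O\big(M\nu^3+m\nu^2(\Theta+M+n\zeta)/n^2+m^2\nu\xi\big).
\]
Sum over $j\le J$, use $W_0E_0\le27M\nu^3$, and divide by $W_J$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\subsection{Analysis preliminaries}\label{app:sim}
In both proofs, the transitions of an MDP $\cM_\theta$ depend on a random sequence $\theta=(\theta_1,\dots,\theta_T)$ whose first entry is fixed. The states, actions, costs, initial law and policy class do not depend on $\theta$. We define truncated MDPs $\cM_{\theta,k}$ that depend only on $\theta_1,\dots,\theta_{k+1}$.

In the \emph{ideal run}, query $k$ is answered exactly according to $\cM_{\theta,k}$. Given the learner's random seed, query $k$ is then a function of $\theta_1,\dots,\theta_k$, and the output is a function of $\theta_1,\dots,\theta_{K+1}$.

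It suffices to show that, with probability at least $0.9$, all ideal answers are $\varepsilon$-accurate for $\cM_\theta$ and the ideal output has the claimed error. Indeed, consider the critic that returns the truncated answer when it is accurate, and the true answer otherwise. It is always valid, and it reproduces the ideal run on that event. Averaging over $\theta$ then gives a fixed hard instance.

Each construction has a size parameter $N$. We write $o(1)$ for quantities that vanish as $N\to\infty$, uniformly over learners, with $K,H,\nu,\varepsilon$ fixed.

\subsection{Proof of Theorem~\ref{thm:two}}
Take $L=\lceil8(K/\nu)^{1/3}\rceil$, $\delta=8/L^2$, $B=\lfloor\nu/(12\delta)\rfloor$ and $T=(B+1)L-1$. By the choice of $C_0$, we may assume that $L$, and hence $B$, exceeds any universal constant. Then
\begin{equation}\label{eq:par}
\nu\le L^{3/2},\qquad(B+1)\delta\le\nu/6,\qquad K+1\le BL/2 .
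\end{equation}

\paragraph{Hidden channels.}
Give $\Omega=\{\pm1\}^{[T]\times[N]}$ the uniform measure. For a set $S$ of coordinates, write $\chi_S(\omega)=\prod_{j\in S}\omega_j$ and $\hat g(S)=\E[g\chi_S]$. Let $\theta_1=1$, and let $\theta_2,\dots,\theta_T$ be independent and uniform on $[N]$. For $U\subseteq[T]$, put $\theta(U)=\{(t,\theta_t):t\in U\}$.

For $i\in\mathbb Z_L$, let $I_i=\{t\in[T-1]:t\equiv i\bmod L\}$. Channel $i$ maps $\omega$ to a random $\omega'$ with independent coordinates. For $t\in I_i$, the coordinate $\omega'_{(t+1,\theta_{t+1})}$ equals $\omega_{(t,\theta_t)}$ with probability $3/4$. All other coordinates are uniform. The channel's operator and its adjoint are
\begin{equation}\label{eq:channel}
\mathsf C_ig=\sum_{U\subseteq I_i}2^{-|U|}\hat g(\theta(U+1))\,\chi_{\theta(U)},
\qquad
\mathsf C_i^*g=\sum_{U\subseteq I_i}2^{-|U|}\hat g(\theta(U))\,\chi_{\theta(U+1)} .
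\end{equation}

\paragraph{The MDP.}
Let $\cA=\{\pm1\}$ and $\gamma=1/2$. An episode runs one of the tests below. Here $\omega$ and $\bar\omega$ are independent and uniform, and $\omega\bar\omega$ is their coordinatewise product.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Test & Labels shown, in order & Sign & Weight\\
\midrule
source & $(1,\omega)$ & $-\omega_{(1,1)}$ & $\delta/L$\\
square $i\in\mathbb Z_L$ & $(i,\omega),\ (i,\omega)$ & $+1$ & $1/L-\frac\delta2\mathbf 1\{i=0\}$\\
link $i\in\mathbb Z_L$ & $(i,\omega),\ (i+1,\omega')$, with $\omega'$ from channel $i$ & $-1$ & $2/L$\\
cube & $(0,\omega),\ (0,\bar\omega),\ (0,\omega\bar\omega)$ & $+1$ & $1/3$\\
\bottomrule
\end{tabular}
\end{center}
The agent takes one action per label. The last action costs $(1+\varsigma)/2$, where $\varsigma$ is the sign times the product of all actions. The episode then enters an absorbing state. All other costs are zero.

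A state records the test, the step, the product of the earlier actions and the current label. In the cube test it also records $(\omega,\bar\omega)$. In particular, the second state of a link test does not record $\omega$. A test with $l$ labels and weight $w$ is chosen with probability $2^{l-1}w/Z$. The normalizing constant satisfies $Z<8$.

\paragraph{The policy class.}
Let $\cX$ be the polytope of tuples $X=(X_i)_{i\in\mathbb Z_L}$ of mean-zero functions $X_i\colon\Omega\to[-1,1]$ such that
\[
\hat X_0(S)\ge0\ \text{ when }|S|=1,\qquad\hat X_0(S)\ge-\delta\ \text{ for all }S .
\]
The policy $\pi_X$ answers label $(i,\omega)$ with an action of mean $X_i(\omega)$, and is uniform at the absorbing state. The class $\Pi=\{\pi_X:X\in\cX\}$ is convex and contains $u$. The factors $2^{l-1}$ cancel the discount, so $V(\pi_X)=\text{const}+f(X)/(2Z)$, where
\[
f(X)=\frac{\delta^2}{2L}-\frac\delta L\hat X_1(\{(1,1)\})+\frac1L\sum_i\E\big[X_i^2-2X_i\,\mathsf C_iX_{i+1}\big]+\sum_S\psi\big(\hat X_0(S)\big).
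\]
Here we used Parseval's identity and $\E[g(\omega)g(\bar\omega)g(\omega\bar\omega)]=\sum_S\hat g(S)^3$. Since $X\mapsto\pi_X$ is affine, it suffices to verify VGD for $f$ on $\cX$. Put $\|X\|=\max_i(\E X_i^2)^{1/2}$. Differentiating term by term gives
\begin{equation}\label{eq:lip}
|\ip{\nabla f(X),X'}|\le8\|X'\|\qquad\text{whenever }\|X\|\le1 .
\end{equation}

Let $x_t=\hat X_{t\bmod L}(\{(t,\theta_t)\})$ for $t\in[T]$, and let $X^\perp$ collect all other non-constant Fourier coefficients.

\begin{lemma}\label{lem:split}
On $\cX$ we have $f(X)=F(x)+G(X^\perp)$, where $G$ is convex, $G\ge0$ and $\ip{\nabla G(X^\perp),X^\perp}\ge0$.
\end{lemma}
\begin{proof}
Expand $f$ using \eqref{eq:channel}. The terms with $U=\emptyset$ vanish because the means are zero. Those with $|U|=1$ give $-\frac1L\sum_{t<T}x_tx_{t+1}$. So the constant and the terms involving $x$ add up to $F(x)$.

The remainder $G$ consists of $1/L$ times the sum of squares of $X^\perp$, cross terms with $|U|\ge2$, and the remaining $\psi$ terms. Each coefficient occurs in at most two cross terms, each of weight at most $1/(2L)$. The first two parts therefore have Hessian at least $1/L$ times the identity. On $[-\delta,\infty)$ we have $\psi''\ge-3\delta\ge-1/L$, so $G$ is convex. The other claims follow from $G(0)=0$ and $\nabla G(0)=0$.
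\end{proof}

For $y\in\R^T$, define $\Lin(y)_i(\omega)=\sum_{t\equiv i}y_t\,\omega_{(t,\theta_t)}$. This tuple has chain coordinates $y$ and no other coefficients, but it may leave $[-1,1]$. Let $Y(y)$ be $\Lin(y)$ clipped pointwise to $[-\frac12,\frac12]$.

\begin{lemma}\label{lem:clip}
If $y\in[0,\delta]^T$ and $b\in[B]$, then $\|Y(y)-\Lin(y)\|\le\delta^3$, and both $Y(y)$ and $Y(y)+\frac12\Lin(e^b)$ belong to $\cX$.
\end{lemma}
\begin{proof}
Each $\Lin(y)_i$ has at most $B+1$ terms. By \eqref{eq:par}, it is bounded by $\nu/6$ and its variance is at most $\nu\delta/6\le1$. By Hoeffding's inequality, it is clipped with probability at most $2e^{-3/(4\nu\delta)}\le2e^{-3\sqrt L/32}$. The clipping error thus has norm at most $L^{3/2}e^{-3\sqrt L/64}$, which is at most $\delta^3$ for large $L$.

The entries of $e^b$ in each residue class sum to one, so $|\Lin(e^b)_i|\le1$. Both tuples therefore take values in $[-1,1]$. Their functions are odd, so have mean zero. They are non-decreasing in each coordinate, so have non-negative degree-one coefficients. Their other coefficients come from the clipping error, and are at most $\delta^3$ in absolute value.
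\end{proof}

\paragraph{The VGD condition.}
Fix $X\in\cX$ and let $\Gamma$ be its gap. Its chain coordinates lie in $\mathcal D$. In case (i) of Lemma~\ref{lem:chain}, convexity of $G$ gives $f(X)-\min f\le\Gamma$.

In case (ii), test the gap against $Y(y)+\frac12\Lin(e^b)$. Lemmas~\ref{lem:split} and~\ref{lem:clip} and \eqref{eq:lip} give
\[
\Gamma\ge\ip{\nabla F(x),x-y-\tfrac12e^b}+\ip{\nabla G(X^\perp),X^\perp}-8\delta^3\ge\frac{3\delta^2}{64}-8\delta^3\ge\frac{\delta^2}{32}.
\]
Therefore $f(X)-\min f\le\Gamma+B\delta^3/6\le(1+\frac{16}3B\delta)\Gamma\le(1+\frac49\nu)\Gamma\le\nu\Gamma$.

\paragraph{Accuracy of the ideal answers.}
Obtain $\cM_{\theta,k}$ by replacing each $I_i$ with $I_i\cap[k]$, and call the resulting operators $\mathsf C_{i,k}$. Let $g\colon\Omega\to[0,2]$ depend only on $\theta_1,\dots,\theta_k$ and the seed.

The terms of \eqref{eq:channel} removed by truncation have some $t\in U$ with $t>k$. Then $\theta_t$ and $\theta_{t+1}$ are uniform and independent of $g$. Varying one of them alone produces $N$ distinct sets. By Parseval's identity, $\E|\hat g(\theta(U))|$ and $\E|\hat g(\theta(U+1))|$ are thus at most $2/\sqrt N$. Hence
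\begin{equation}\label{eq:hide}
\E\|(\mathsf C_i-\mathsf C_{i,k})g\|_\infty+\E\|(\mathsf C_i-\mathsf C_{i,k})^*g\|_\infty\le2^{T+2}/\sqrt N .
\end{equation}

Let $(\pi,\sigma,c)$ be query $k$. The action values of $\cM_\theta$ and $\cM_{\theta,k}$ differ only at the first state of a link test. There the difference is $\gamma(\mathsf C_i-\mathsf C_{i,k})g$, where $g$ is the value of the second state after the given action. This $g$ is determined by the query.

Both occupancies are mixtures of state laws at fixed times, with each action drawn from $\pi$ or $\sigma$. Between the two MDPs, these laws differ only at time one, in link tests. For a given link test and first action, the difference in density is $(\mathsf C_i-\mathsf C_{i,k})^*g$, where $g(\omega)$ is the probability of that action under $\pi$ or $\sigma$.

This involves at most $6L$ functions per query. By \eqref{eq:hide} and Markov's inequality, with probability $1-o(1)$ all $K$ answers are $\varepsilon$-accurate, with $\hat Q$ accurate at every state and action.

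\paragraph{Suboptimality of the output.}
Let $X$ be the ideal output. If $bL>K+1$, then $\theta_{bL}$ is independent of $X$, so $\E x_{bL}^2\le1/N$. For $w\ge0$, we have both $\psi(w)\ge-\delta^3/6$ and $\psi(w)\ge-\delta w^2/2$. By \eqref{eq:par}, at most $B/2$ indices have $bL\le K+1$. So, with probability $1-o(1)$,
\[
f(X)\ge\sum_b\psi(x_{bL})\ge-B\delta^3/12-\delta^3 .
\]
Lemmas~\ref{lem:chain} and~\ref{lem:clip} and \eqref{eq:lip} give $\min_\cX f\le-B\delta^3/6+9\delta^3$. Thus
\[
V(\hat\pi)-V^\star(\Pi)\ge\frac{(B/12-10)\delta^3}{16}=\Omega(\nu\delta^2)=\Omega\big(\nu^{7/3}K^{-4/3}\big).
\]
Taking $N$ large and applying Appendix~\ref{app:sim} proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:many}}
We may assume $K\ge\nu^2H^2$, since a method can ignore extra queries. Put $n=\lfloor H\rfloor$, $T=2K+2$ and $w=\lceil288T/(n\nu)\rceil$. Then $\sqrt T\le w\le576T/(n\nu)$.

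\paragraph{The MDP.}
Draw nested sets $\cA=\cA_1\supset\dots\supset\cA_T$ with $|\cA_j|=N^{T+1-j}$, each uniformly within the previous one. The \emph{bid} of action $a$ is the largest $j$ with $a\in\cA_j$. Independently, draw nested sets of labels $\cO_1\supset\dots\supset\cO_T$ of the same sizes, and define the \emph{level} of a label in the same way. Put $\theta_j=(\cA_j,\cO_j)$.

At time $t\in[n-1]$, the state is $(t,o,j)\in[n-1]\times\cO_1\times[T]$. It represents the pair $(i,j)$ of highest and second-highest bids, where $i$ is the level of $o$. A separate start state represents $(1,1)$. An action with bid $b$ replaces $(i,j)$ by the two largest entries $i'\ge j'$ of $(i,j,b)$. The next state is $(t+1,o',j')$, with $o'$ uniform among labels of level $i'$.

After the $n$-th action, the agent instead enters the absorbing state $(e,j')$, where $e=\mathbf 1\{i'=j'<T\}$. This state costs $\frac12(e+(T-j')/w^2)\in[0,1]$ per step. All other costs are zero.

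Let $\Pi$ consist of the policies that use the same action distribution at every state. Such a policy makes independent bids $b_1,\dots,b_n$ from a law $x$ that depends linearly on the policy. Let $b_{(1)}\ge b_{(2)}$ be the two largest. Then $V=\frac12H\gamma^nf(x)$, where $\gamma^n\ge1/4$ and
\[
f(x)=p_{\rm tie}+\frac{\E[T-b_{(2)}]}{w^2},\qquad p_{\rm tie}=\Pr(b_{(1)}=b_{(2)}<T).
\]
The minimum is $0$, attained at the point mass $x^\star$ on $T$.

\paragraph{The VGD condition.}
Put $D=\E[b_{(1)}-b_{(2)}]$ and $\Xi=p_{\rm tie}+D/w^2$. The quantity $\ip{\nabla f(x),x-x^\star}$ is the sum, over the $n$ bids, of the expected saving from replacing that bid by $T$. Each replacement removes the tie penalty. For $n-1$ of the bids it also raises $b_{(2)}$ to $b_{(1)}$, and for the remaining one it leaves $b_{(2)}$ unchanged. So the gap satisfies
\begin{equation}\label{eq:gap}
\Gamma\ge n\,p_{\rm tie}+(n-1)D/w^2\ge n\Xi/2 .
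\end{equation}

Let $F_j=\Pr(b_1\le j)$ and $g_j=F_j^n=\Pr(b_{(1)}\le j)$. Put
\[
d_j=\Pr(b_{(2)}\le j<b_{(1)})=nF_j^{n-1}(1-F_j)\ge g_j\log(1/g_j).
\]
Then $D=\sum_{j<T}d_j$ and $\E[T-b_{(2)}]=\sum_{j<T}(g_j+d_j)$. If $g_{T-1}\le1/2$, then $g_j\le d_j/\log2$ for all $j<T$, and so $f\le3\Xi$.

Otherwise, let $j_0\le j_1<T$ be the first indices with $g_{j_0}>1/4$ and $g_{j_1}>1/2$. Put $m=j_1-j_0+1$. For $j_0\le j<j_1$ we have $d_j\ge1/3$, so $D\ge(m-1)/3$.

Next, split the bids into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. A group of size $l$ has maximum $j$ with probability $g_j^{l/n}-g_{j-1}^{l/n}\ge\frac ln(g_j-g_{j-1})$. Equal maxima below $T$ produce a penalized tie. By Cauchy--Schwarz,
\[
p_{\rm tie}\ge\frac29\sum_{j=j_0}^{j_1}(g_j-g_{j-1})^2\ge\frac1{72m}.
\]
Whether $m\le w$ or $m>w$, we get $\Xi\ge1/(72w)$. Hence $f\le\Xi+T/w^2\le(1+72T/w)\Xi$.

In both cases, \eqref{eq:gap} gives $f\le\frac2n(3+72T/w)\Gamma\le(3+\nu/2)\Gamma\le\nu\Gamma$.

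\paragraph{Accuracy of the ideal answers.}
Obtain $\cM_{\theta,k}$ by capping all bids and levels at $k+1$. Condition on $\theta_1,\dots,\theta_k$ and the seed, which determine query $k$, say $(\pi,\sigma,c)$. With probability $1-o(1)$, the following hold for all $t,i,j$.
\begin{enumerate}
\item[(1)] At $(t,o,j)$, with $o$ uniform of level $i$, the policies $\pi$ and $\sigma$ bid above $k$ with probability $o(1)$. The same holds at the start state.
\item[(2)] For $i>k$ and $b\le k$, the averages of $\pi_s(\cA_b)$ and $\ip{c_s,\pi_s}$ over states $s=(t,o,j)$ with $o$ of level $i$ are within $o(1)$ of their averages over $o\in\cO_k$.
\end{enumerate}
For (1), the set $\cA_{k+1}$ is independent of the labels and contains each action with probability at most $1/N$; apply Markov's inequality. For (2), the labels of level $i$ form a uniformly random subset of $\cO_k$ of size at least $N$; apply Chebyshev's inequality. The number of statements does not depend on $N$.

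The two MDPs coincide until a bid exceeds $k$. By (1), this has probability $o(1)$ when every action is drawn from $\pi$ or $\sigma$. So both occupancies are accurate to $o(1)$. Also, $\mu^\pi$ puts mass $1-o(1)$ on the start state, the absorbing states and the states with $i,j\le k$.

Action values at absorbing states agree exactly. Take any of the other states just listed, and any action. The resulting pair has second entry at most $k$. Labels are redrawn at each step, so under $\pi$ the triple $(t,i,j)$ then evolves as a Markov chain with label-averaged bid laws and costs.

By (1), except with probability $o(1)$, all later bids are at most $k$. On this event $j\le k$ throughout. A top bid $i>k$ then stays on top and causes no tie, and by (2) its exact value changes the bid laws and costs by only $o(1)$. The same holds in $\cM_{\theta,k}$, whose top level is the union of the levels above $k$. Coupling the two chains for $n$ steps shows that the action values differ by $o(1)$, uniformly over these states and all actions. Thus all $K$ answers are $\varepsilon$-accurate with probability $1-o(1)$.

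\paragraph{Suboptimality of the output.}
The ideal output gives $\cA_{K+2}$ expected mass at most $1/N$. So, with probability $1-o(1)$, it satisfies
\[
f\ge(1-o(1))\frac{T-K-1}{w^2}\ge\frac T{4w^2}=\Omega\Big(\frac{n^2\nu^2}K\Big).
\]
Multiplying by $\frac12H\gamma^n\ge H/8$ and applying Appendix~\ref{app:sim} proves the theorem.\qed

\section{Proofs for Section~\ref{sec:alg}}\label{app:upper}
\subsection{Curvature of the value function}
Fix an anchor policy $x$. For $v\in\R^{\cS\times\cA}$ and $w\colon\cS\to\R$, define the bilinear form
\[
\cB(v,w)=\E_{s\sim\mu^x}\sum_av_{s,a}\,\E_{s'\sim\Lambda^x(\cdot\mid s,a)}w(s').
\]
For a policy $\sigma$, we have $\cB(\sigma,w)=\E_{\mu^{x,\sigma}}w$.

\begin{lemma}\label{lem:deriv}
The second and third derivatives of $V$, applied to differences of policies, are at most $24H^4$ in absolute value. Moreover, $q(v)=2\gamma H^3\cB(v,w)$ with $w(s)=\ip{Q^x_s,v_s}/H$.
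\end{lemma}
\begin{proof}
Put $P_v(s,s')=\sum_av_{s,a}\Pr(s'\mid s,a)$ and $\Sigma=(I-\gamma P_x)^{-1}$. Subtracting the Bellman equations of $x+v$ and $x$ gives, for small $v$,
\[
V(x+v)-V(x)=H\rho_0^\top(I-\gamma P_{x+v})^{-1}w=H\sum_{j\ge1}\rho_0^\top\Sigma(\gamma P_v\Sigma)^{j-1}w .
\]
The term $j=2$ equals $q(v)/2$, which gives the formula. For a difference of policies, $\|w\|_\infty\le1$ and $\|P_v\|_{\infty\to\infty}\le2$. Also, $\|\Sigma\|_{\infty\to\infty}=H$. The $j$-th derivative is thus a sum of $j!$ terms, each at most $2^{j-1}H^{j+1}$ in absolute value.
\end{proof}

For policies $z$ and $z'$, put
\[
D_0=\E_{s\sim\mu^x}\KL(\tilde z'_s\|\tilde z_s),\qquad
D_1=\E_{s\sim\mu^{x,\tilde z}}\KL(\tilde z'_s\|\tilde z_s),\qquad
D(z',z)=128\ell^4D_0+D_1 .
\]
We have $B_h(p',p)=\KL(\tilde p'\|\tilde p)$. Since $\tilde p_a\in[1/(2A),1]$, both $h$ and $B_h$ take values in $[0,\ell]$, and $|h(p')-h(p)|\le\ell\|\tilde p'-\tilde p\|_1$.

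\begin{lemma}\label{lem:dv}
If $|w(s)|\le\|\tilde z'_s-\tilde z_s\|_1$ for all $s$, then for every $\alpha\in(0,1]$,
\[
|\cB(\tilde z'-\tilde z,w)|\le D_0/\alpha+\alpha\min\{1,2D_1\}.
\]
Consequently, $|q(z'-z)|\le4H^3\big(D_0/\alpha+\alpha\min\{1,2D_1\}\big)$.
\end{lemma}
\begin{proof}
Let $p,p'\in\Delta(\cA)$ and $|g|\le1$. The variational formula for $\KL$, together with $e^t\le1+t+t^2$ on $[-1,1]$, gives
\[
\alpha\ip{p'-p,g}\le\KL(p'\|p)+\log\E_pe^{\alpha g}-\alpha\E_pg\le\KL(p'\|p)+\alpha^2\E_pg^2 .
\]
Note that $|w|\le1$. Apply the inequality at each state with $p=\tilde z_s$, $p'=\tilde z'_s$ and $g_a=\pm\E_{\Lambda^x(\cdot\mid s,a)}w$. Averaging and using Jensen's inequality bounds $|\cB(\tilde z'-\tilde z,w)|$ by $D_0/\alpha+\alpha\E_{\mu^{x,\tilde z}}w^2$. By Pinsker's inequality, $w(s)^2\le\min\{1,2\KL(\tilde z'_s\|\tilde z_s)\}$, which proves the first claim.

The second follows from Lemma~\ref{lem:deriv}, since $z'-z=2(\tilde z'-\tilde z)$ and $|\ip{Q^x_s,z'_s-z_s}|\le H\|\tilde z'_s-\tilde z_s\|_1$.
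\end{proof}

\subsection{The regularizer for large action sets}
Write $R^{\rm c}=H^3\ell^{-2}R_0$ and $\kappa=1/(8\ell)$. Let $h(z)$ denote the function $s\mapsto h(z_s)$.

\begin{lemma}\label{lem:reg}
$(1-\kappa)D(z',z)\le B_{R_0}(z',z)\le(1+\kappa)D(z',z)$, and $|q(z'-z)|\le B_{R^{\rm c}}(z',z)$.
\end{lemma}
\begin{proof}
The second summand of $R_0$ is $\cB(\tilde z,h(z))$. By bilinearity,
\[
B_{R_0}(z',z)=D(z',z)+\cB\big(\tilde z'-\tilde z,\ h(z')-h(z)\big).
\]
Take $\alpha=1/(16\ell^2)$, so that $D_0/\alpha+2\alpha D_1=\kappa D/\ell$. Lemma~\ref{lem:dv}, with $w=(h(z')-h(z))/\ell$, bounds the last term by $\kappa D$ in absolute value. The same $\alpha$ gives $|q(z'-z)|\le H^3D/(2\ell^2)\le B_{R^{\rm c}}(z',z)$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $\phi$ be a known affine function plus $\lambda R_0$, where $0<\lambda\le H^3/\ell^2$. Given $z\in\Pi$, one query suffices to find $z^+\in\Pi$ with
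\[
\phi(z^+)-\min_\Pi\phi\le\tfrac12\big(\phi(z)-\min_\Pi\phi\big)+O(H^3\ell^3\varepsilon).
\]
\end{lemma}
\begin{proof}
Let $\varphi(t)=t\log t-t+1$ on $(0,2A]$. From $\log t\le t-1$, we get $\varphi(t)\le(t-1)^2$ for $t\le1$. For $t\ge1$, we get $\varphi(t)\le(t-1)\log t\le(1+\log t)(t-1)^2/t$. Since $\varphi(1)=0$ and $\varphi''(t)=1/t$,
\[
\tfrac12\varphi(t)-\varphi\big(\tfrac{1+t}2\big)\ge\frac{(t-1)^2}{8\max\{t,1\}}\ge\kappa\varphi(t).
\]
Let $z^\star$ minimize $\phi$, and put $m=(z+z^\star)/2$. Applying this inequality to the ratios $\tilde z^\star_{s,a}/\tilde z_{s,a}$ gives $D(m,z)\le\frac12(1-2\kappa)D(z^\star,z)$.

Define the model $U(z')=\phi(z)+\ip{\nabla\phi(z),z'-z}+\lambda(1+\kappa)D(z',z)$. By Lemma~\ref{lem:reg}, $U\ge\phi$. As $(1+\kappa)(1-2\kappa)\le1-\kappa$, the same lemma gives
\[
U(m)\le\phi(z)+\tfrac12\big(\ip{\nabla\phi(z),z^\star-z}+\lambda B_{R_0}(z^\star,z)\big)=\tfrac12\big(\phi(z)+\phi(z^\star)\big).
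\]

It remains to estimate $U-\phi(z)$. Query $(x,\tilde z,c)$ with $c(s,a)=h(z_s)/\ell$. The unknown terms are of two kinds. The first are expectations, under $\mu^x$ or $\mu^{x,\tilde z}$, of known functions bounded by $O(\lambda\ell^5)$. The second is
\[
\lambda\,\cB(\tilde z'-\tilde z,h(z))=\frac{\lambda\ell}{\gamma H}\,\E_{s\sim\mu^x}\ip{Q^{x,c}_s,\tilde z'_s-\tilde z_s}.
\]
Since $\gamma\ge1/2$, substituting the critic's answer changes the model by $O(\lambda\ell^5\varepsilon)$, uniformly in $z'$. Take $z^+$ to minimize the estimated model over $\Pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
Assume $K\ge\nu$, since otherwise the bounds follow from $0\le V\le H$. We verify Assumption~\ref{as}. Lemma~\ref{lem:deriv} gives $M=24H^4$. The critic's guarantee gives $|\ip{g_t-\nabla V(y_t),v}|\le3H^2\varepsilon$ for every difference of policies $v$. The remaining conditions depend on the regularizer.
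\begin{itemize}
\item \textbf{Regularizer $R^{\rm a}$.} Take $n=\lceil(K/\nu)^{2/5}\rceil$. Lemma~\ref{lem:dv} with $\alpha=1/\sqrt n$ gives $\zeta=4H^3/\sqrt n$, and we may take $\Theta=4H^3\ell\sqrt n$. One query per epoch estimates $\mu^x$. Using the estimate changes $\phi_t$ by at most $\eta\Theta\varepsilon$. Since $\eta\le1/n$, we have $\xi=O(H^3\ell\varepsilon)$.

\item \textbf{Regularizer $R^{\rm b}$.} Take $n=\lceil(K/\nu)^{1/3}\rceil$. We have $\mu^{x,\tilde z}\le A\mu^{x,u}$ pointwise, so Lemma~\ref{lem:dv} with $\alpha=1/\sqrt A$ gives $\zeta=0$. Here $\Theta=16H^3\sqrt A\,\ell$. One query per epoch estimates both measures, and $\xi=O(\Theta\varepsilon)$.

\item \textbf{Regularizer $R^{\rm c}$.} Take $n=\lceil(K/\nu)^{1/3}\rceil$. Lemma~\ref{lem:reg} gives $\zeta=0$, and $\Theta=129H^3\ell^3$. Each $\phi_t$ varies by at most $nH^2+\Theta$ over $\Pi$. So $I=\lceil3\log_2K\rceil$ applications of Lemma~\ref{lem:inner} give $\xi=O(H^3\ell^3(K^{-2}+\varepsilon))$.
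\end{itemize}
Put $I=1$ in the first two cases. An epoch then uses at most $3nI$ queries. Taking $J=\lfloor K/(3nI)\rfloor$ gives $\bar J\ge K/(3nI)$, and Theorem~\ref{thm:fw} yields
\[
V(\hat\pi)-V^\star(\Pi)\le O\Big(\frac{H^4\nu^3n^2I^2}{K^2}+\frac{\nu^2I\,(\Theta+H^4+n\zeta)}{Kn}+\nu\xi\Big)+\evgd .
\]
Substituting the values above gives (a), (b) and (c).\qed

\end{document}
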